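# Sharp Sample Thresholds for Hybrid Compressed Sensing with Overlaps and Repeated Phase Tests

Claude

*Autonomous unpublished manuscript*

**Abstract**—Hybrid Compressed Sensing (HCS), due to Moghadam and Radha, recovers a $k$-sparse real signal of length $n$ by one round of phase tests on disjoint complex rows, followed by a linear solve. It uses about $3k\sqrt[3]{n/2k}$ real samples. We determine how far this can be lowered when the rows overlap arbitrarily and the tests run for $T$ parallel rounds. The results are asymptotic and concern noiseless recovery of each fixed signal by this class of solvers. For fixed $T$, fixed column degree $d$ and $\sqrt n\le k=o(n)$, the optimum is an explicit constant times $k(n/k)^{1/(2Q+1)}$, where $Q=d\sum_{t<T}(d-1)^t$. With unrestricted degree, the optimum for one round in the same range is about $1.50\,k\ln(n/k)$. For $T\ge2$ it is $(2/\ln^22)\,k\ln^{(T)}L$, where $L=\min(k,n/k)$, provided that the $T$-fold logarithm $\ln^{(T)}L$ diverges. As $L\to\infty$, $(2+\varepsilon)k$ samples suffice with $\ln^*L+O(1)$ rounds, and every design with $O(k)$ samples needs $\ln^*L-O(1)$ rounds.

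**Index Terms**—Compressed sensing, sparse projections, parallel peeling, lower bounds

## I. INTRODUCTION

Consider recovering $x\in\mathbb R^n$, with at most $k$ non-zero entries, from noiseless samples $y=Px$. In HCS [1], the matrix $P$ has $m_c$ sparse complex rows, whose supports partition the coordinates, and $m_r$ dense real rows. The cost in real samples is

$$m=2m_c+m_r. \tag{1}$$

A complex sample that involves at most one non-zero determines all of its coefficients through its phase. The other coefficients are found from a linear system. Balancing the two parts gives $m\approx3k\sqrt[3]{n/2k}$. The authors of [1] close by suggesting that overlapping or more structured supports would do better.

Later work repeats the phase test, each time subtracting the non-zeros already found. This is the peeling decoder of erasure codes [2]. It needs $O(k)$ samples in SHO-FA [3] and $(2+\varepsilon)k$ samples in the scheme of Li et al. [4], but it gives up the single parallel step of HCS. On uniformly random designs of fixed degree at least three, below the peeling threshold, Jiang, Mitzenmacher and Thaler [5] showed that $\Theta(\log\log k)$ parallel rounds are needed and sufficient. Lower bounds on the space of general peeling-based sketches appear in [6]. To our knowledge, the best trade-off between samples and rounds over all designs was not known, even in order of magnitude.

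In this paper we find that trade-off with its leading constants. For fixed degree and a fixed number of rounds, in a range that includes $\sqrt n\le k=o(n)$, the cube root of [1] is the first of a family of power laws. Independent random partitions attain them, and no expander or combinatorial design improves the constant. With unrestricted degree, each extra round applies one more logarithm to the oversampling factor $m/k$, until that factor is bounded. In particular, the sample count of [4] is possible in $\ln^*k+O(1)$ rounds, at the price of logarithmic column degree. For $n\ge k^2$, no design with $O(k)$ rows saves more than a constant number of these rounds.

The lower bounds hold for every choice of supports, but only for the solver defined below. They are not information-theoretic: Prony's method, for example, decodes from $2k$ dense rows. As in [1], arithmetic is exact.

Several ingredients are borrowed.

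- The use of Harris's inequality, and the constant $\ln^22$, come from two-stage group testing [7].
- Peeling a sequence of shrinking tables is the idea of stacked invertible Bloom lookup tables [8].
- Giving the survivors of each round exponentially more trials is familiar from parallel load balancing [9] and from sparse set disjointness, whose $r$-round communication cost is $\Theta(k\log^{(r)}k)$ [10]. Those protocols are interactive, whereas our matrix is fixed in advance.
- Our count of trees adapts the averaging argument of Alon, Hoory and Linial [11].

Section II defines the matrices and the solver. Section III states the results, Section IV evaluates them, and Section V concludes. The proofs are in the Appendix.

## II. HYBRID PROJECTIONS WITH OVERLAPS

We write $[n]=\{1,\dots,n\}$, $l=n/k$ and $L=\min(k,l)$. The support of $x$ is $S$, and $k$-sparse means $|S|\le k$. The $T$-fold natural logarithm is $\ln^{(T)}$, and $\ln^*L$ is the least $t$ with $\ln^{(t)}L\le1$. "With high probability" means with probability $1-o(1)$.

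### A. Projection Matrices

A *design* consists of a number $m_r$ and sets $M_1,\dots,M_{m_c}\subseteq[n]$, which we also call rows. It may be random, but is independent of $x$. Its *degree* is the largest number of rows containing one coordinate.

For $j\in M_i$, the entry $P^{(c)}_{i,j}$ of the sparse part has modulus one and an independent phase $\phi_{i,j}$, uniform in $[0,\pi)$. The other entries are zero. The dense part $P^{(r)}$ is an $m_r\times n$ real Gaussian matrix. A *random partition into $B$ rows* places each coordinate in one of $B$ rows, uniformly and independently.

### B. The $T$-Round Solver

Let $U_t$ be the set of coordinates still unknown after round $t$, with $U_0=[n]$. In each round the solver subtracts the known coefficients from $y$ and tests all complex samples in parallel.

- If the residual of row $i$ is zero, all unknown coefficients in $M_i$ are set to zero.
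- If it is a non-zero real multiple of some $P^{(c)}_{i,j}$, then $x_j$ is set to that multiple and the other unknown coefficients in $M_i$ are set to zero.

After $T$ rounds, all samples are treated as real linear equations in the unknowns indexed by $U_T$. The solver succeeds if this system determines them uniquely. The solver of [1] is the case of one round and degree one.

**Proposition 1.** *Fix $x$ and the supports. With probability one, all assigned values are correct and, for $t\ge1$,*

$$U_t=\{j:\ |M_i\cap S\cap U_{t-1}|\ge2\ \text{ for every row } M_i\ni j\}. \tag{2}$$

*The solver succeeds if $|U_T|\le m_r$ and fails if $|U_T|>m$. For degree at most $d$, it also fails if $|U_T|>m_r+dk$.*

## III. ANALYSIS OF THE SOLVER

We call $m^*$ the *sample threshold* of a class of designs if both of the following hold for each fixed $\varepsilon>0$.

1. Some design in the class with $m\le(1+\varepsilon)m^*$ recovers each fixed $k$-sparse signal with high probability.
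2. For every design in the class with $m\le(1-\varepsilon)m^*$, some $k$-sparse signal is recovered with probability $o(1)$.

We begin with bounded degree. With the convention $0^0=1$, define

$$Q=d\sum_{t=0}^{T-1}(d-1)^t,\qquad F(s)=\frac n{2^d}\Big(\frac{dk}s\Big)^{2Q}. \tag{3}$$

In the proof, $F(s)$ is the number of coordinates that $s$ complex rows leave to the dense part. The function $2s+F(s)$ is minimized at

$$s^*=dk\Big(\frac{Ql}{d\,2^d}\Big)^{1/(2Q+1)},\qquad F(s^*)=s^*/Q. \tag{4}$$

**Theorem 1.** *Fix $d,T\ge1$. Suppose that $l\to\infty$ and $n=o(k^{4Q/(2Q-1)})$. For $T$ rounds, the sample threshold of designs of degree at most $d$ is*

$$m^*=(2+1/Q)\,s^*.$$

*It is attained by $d$ independent random partitions with $m_c/m_r\to Q$.*

The hypotheses hold whenever $\sqrt n\le k=o(n)$. For $d=1$ the threshold is $3k\sqrt[3]{n/2k}$, so the bound of [1] is optimal at that degree.

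We now remove the restriction on the degree. Let $\pi_h(\lambda)$ be the probability that a Poisson variable of mean $\lambda$ is at least $h$, and put

$$\kappa_h=\max_{\lambda>0}\ \lambda\ln\frac1{\pi_h(\lambda)}. \tag{5}$$

Then $\kappa_1=\ln^22\le\kappa_2\approx1.333$. Write $\kappa=\kappa_2$ if $T=1$, and $\kappa=\kappa_1$ if $T\ge2$. The next two lemmas are uniform in $T$.

**Lemma 1.** *Fix $\varepsilon\in(0,1)$ and let $u=\ln^{(T)}L$ be sufficiently large. There is a random set $S$ such that, for any $m_c\le(1-\varepsilon)ku/\kappa$ fixed rows, with probability $1-O(1/u)$,*

$$|S|\le k,\qquad S\cap U_T\ne\emptyset,\qquad |U_T|>2ku/\kappa.$$

*The required size of $u$ and the implied constant depend only on $\varepsilon$.*

**Lemma 2.** *Let $L\to\infty$, $T\ge2$ and $u=\ln^{(T)}L\ge1$. There is a design of degree $O(\ln L)$ with*

$$m_c\le k\big(u+\ln u+O(1)\big)/\kappa_1$$

*such that, for each fixed $k$-sparse signal, $|U_T|\le k/L$ with high probability. If $n\ge k^2$, then $U_T=\emptyset$ with high probability. The implied constants are absolute.*

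**Theorem 2.** *The sample threshold over all designs is as follows.*

*(a) If $T=1$ and $\sqrt n\le k=o(n)$, it is $(2/\kappa_2)\,k\ln(n/k)$.*

*(b) If $T\ge2$, possibly depending on $n$, and $\ln^{(T)}L\to\infty$, it is $(2/\ln^22)\,k\ln^{(T)}L$.*

**Corollary 1.** *Let $L\to\infty$ and fix $\varepsilon,C>0$. Some design with $m\le(2+\varepsilon)k$ recovers each fixed $k$-sparse signal with high probability in $\ln^*L+O_\varepsilon(1)$ rounds. Any design with $m\le Ck$ that recovers each such signal with probability at least $1/2$ needs $\ln^*L-O_C(1)$ rounds.*

**Corollary 2.** *If $n\ge k^2$, then Theorem 2(b) and Corollary 1 also hold for pure peeling, where $m_r=0$ and success means $S\cap U_T=\emptyset$.*

Corollary 2 concerns only the set system. It therefore applies to parallel erasure decoding and to peeling an invertible Bloom lookup table, with $m_c=m/2$ checks or cells.

As for complexity, a round takes $O(m_c\log n)$ operations when the phases are stored in sorted order. For degree $d$, all subtractions together take $O(dk)$ operations. One pass over the supports lists $U_T$, and the final system has at most $m_r$ unknowns with high probability. In Lemma 2 one may take $m_r=\lceil k/L\rceil$.

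## IV. NUMERICAL VALUES

The table evaluates the asymptotic thresholds under the hypotheses of Theorems 1 and 2. These are values of the formulas, not simulations.

| Degree | Rounds | $m^*/k$ |
|---|---|---|
| 1 (as in [1]) | any fixed number | $2.38\,l^{1/3}$ |
| 2 | 1 | $3.79\,l^{1/5}$ |
| 2 | 2 | $4.17\,l^{1/9}$ |
| 3 | 1 | $5.20\,l^{1/7}$ |
| 3 | 2 | $6.01\,l^{1/19}$ |
| unrestricted | 1 | $1.50\ln l$ |
| unrestricted | 2 | $4.16\ln\ln L$ |

Basis pursuit with Gaussian matrices needs about $2k\ln l$ samples as $k/n\to0$ [12]. The scheme of [1] eventually falls behind this benchmark as $l$ grows. With optimal overlaps, the same one-round solver needs asymptotically about three quarters as many samples as basis pursuit.

## V. CONCLUSION

In the stated ranges, we have determined how much overlaps and repeated tests can improve HCS. Bounded degree gives a power law, unrestricted degree gives an iterated logarithm, and a linear number of samples costs $\ln^*L$ rounds up to an additive constant. We have not determined how that constant depends on $\varepsilon$, or the exact threshold when $k/n$ is fixed.

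## VI. APPENDIX

Besides the inequalities of Markov, Chebyshev and Chernoff, we use three standard facts. The first two can be found in [13].

- **Harris.** Increasing events of independent variables hold together with probability at least the product of their probabilities.
- **Efron–Stein.** The variance of a function of independent variables is at most the sum of its expected conditional variances in each variable.
- **Le Cam [14].** The Binomial$(w,p)$ and Poisson$(wp)$ probabilities of any event differ by at most $wp^2$.

For the lower bounds we fix the supports and draw $S$ from a distribution that does not depend on them. If the event "$|S|\le k$ and the solver fails" always has probability at least $1-\theta$, then by averaging every random design fails with probability at least $1-\theta$ on some fixed $k$-sparse signal.

### Proof of Proposition 1

Almost surely the phases in each row are distinct, so a row with at most one unknown non-zero is decoded correctly.

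Let $J\subseteq M_i\cap S$ have at least two elements, and let $j_0\in M_i$. The sum $\sum_{j\in J}x_jP^{(c)}_{i,j}$ is a real multiple of $P^{(c)}_{i,j_0}$, possibly zero, only if

$$\sum_{j\in J}x_j\sin(\phi_{i,j}-\phi_{i,j_0})=0.$$

Choose $j\in J\setminus\{j_0\}$ and fix all other phases. The equation has finitely many solutions $\phi_{i,j}$, so it has probability zero. There are finitely many triples $(i,J,j_0)$. Hence a row passes the test exactly when it has at most one unknown non-zero. Such a row also passes in all later rounds, which gives (2).

Any $m_r$ or fewer columns of $P^{(r)}$ are almost surely independent, and a system with more unknowns than equations has no unique solution. Finally, a row meeting $U_T$ contains two non-zeros. At degree $d$ there are at most $dk/2$ such rows, and they supply at most $dk$ real equations. ∎

### Proof of Theorem 1

We first record a counting lemma. A *$p$-random* set contains each element independently with probability $p$.

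**Lemma 3.** *Fix $v\ge1$. In a graph of maximum degree at most $D\ge1$, let $\mathcal W$ be a family of pairs $(j,Z)$ with $|Z|=v$, $j\notin Z$ and $\{j\}\cup Z$ connected. Let $S$ be $p$-random and $\mu=|\mathcal W|p^v$. If $pD\to0$ and $\mu/D\to\infty$, then with high probability at least $(1-o(1))\mu$ distinct vertices $j$ belong to a pair $(j,Z)\in\mathcal W$ with $Z\subseteq S$.*

*Proof.* Let $X$ count the pairs with $Z\subseteq S$, so that $EX=\mu$. Fix $(j,Z)$ and condition on $Z\subseteq S$. The vertices of another pair $(j',Z')$ can be listed, from any one of them, so that each later vertex is adjacent to an earlier one. Each later vertex has at most $vD$ choices. A vertex of $Z'$ either lies in $Z$ or belongs to $S$ with probability $p$. Its choices thus have total weight at most $v+vDp=O(1)$.

Starting from a vertex of $Z\cap Z'$, the expected number of counted pairs with $Z\cap Z'\ne\emptyset$ is $O(D)$, the factor $D$ coming from $j'$. Hence $\operatorname{Var}X=O(D\mu)=o(\mu^2)$.

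Starting from $j$, the expected number with $j'=j$ and $Z'\ne Z$ is $O(Dp)$, because some vertex of $Z'$ lies outside $Z$. So $X$ exceeds the number of distinct $j$ by $o(\mu)$ in expectation. The inequalities of Chebyshev and Markov finish the proof. ∎

Put $\rho=l^{1/(2Q+1)}$ and $w=n/(k\rho)=\rho^{2Q}$. Then $m^*=\Theta(k\rho)$, and the hypotheses say that

$$\rho\to\infty,\qquad w=o(k\rho). \tag{6}$$

**The template.** We build a tree of *nodes* joined by *links*. The root has $d$ child links, each consisting of the root and two new nodes of depth one. Each node of depth $1,\dots,T-1$ has $d-1$ child links, each consisting of that node and one new node of the next depth. There are $2Q$ non-root nodes. We order the nodes breadth first.

Suppose every coordinate lies in exactly $d$ rows. A *labeling* assigns coordinates to nodes and rows to links, from the top down.

- The root receives any coordinate. Its links receive the $d$ rows of that coordinate in order of index.
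- A non-root node $\nu$ receives a coordinate in the row $R_\nu$ of its parent link. Its child links, if any, receive the other $d-1$ rows of that coordinate in order of index.

A labeling is *active* if all non-root node labels lie in $S$, and *injective* if all node labels differ. We need two facts.

**(F1)** *The root label of an active injective labeling lies in $U_T$.*

We show by induction on $t$ that a node of depth $\tau\ge1$ with $\tau+t\le T$ has its label in $U_t$. The case $t=0$ is trivial. For $t\ge1$, each of the $d$ rows of its label is the row of one of its links. That link contains a second non-root node of depth at most $\tau+1$. Both labels lie in $S\cap U_{t-1}$, so (2) applies. The depth-one labels therefore lie in $S\cap U_{T-1}$, and (2) gives the claim.

**(F2)** *Every $j\in U_T\setminus S$ is the root label of an active labeling in which the nodes of each link have distinct labels.*

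Indeed, (2) lets us choose the labels of depth $\tau$ from $S\cap U_{T-\tau}$ in this way, from the top down.

**Upper bound.** Take $d$ independent random partitions $g_1,\dots,g_d:[n]\to[B]$ with $B=\lceil s^*/d\rceil$, and index the rows partition by partition. Each link then has a fixed color $a\in[d]$, and links of one color are disjoint. A map from nodes to coordinates is a labeling exactly when $g_a$ is constant on the labels of each link of color $a$. For large $n$ we have $k\le B$.

Fix $j\notin S$ and consider a non-injective labeling as in (F2). Let $\nu$ be the first node that repeats a label, say that of $\nu'$, and let $v<2Q$ non-root nodes precede it. Their distinct labels have at most $k^v$ choices and satisfy their constraints with probability $B^{-v}$.

The node $\nu'$ has at most $v$ choices and is outside the parent link of $\nu$. If this link has color $a$, then $g_a$ must agree on the labels of $\nu'$ and of the parent of $\nu$. The earlier constraints do not tie these two values, so this has conditional probability $1/B$. The expected number of such roots is thus at most $n(2Q)^2/B=O(w)=o(k\rho)$.

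Let $X$ count the active injective labelings. Then $EX\le n(k/B)^{2Q}\le2^dF(s^*)$. Candidate maps with disjoint label sets give independent events. Fix one map and condition on the values of $g_1,\dots,g_d$ at its labels. Build a second map outward from a node with a shared label. Each further node takes one of at most $2Q+1$ old labels, or a new label that satisfies its link constraint with probability $1/B$. The expected number of extensions is at most $2Q+1+k/B$ at a non-root node and $2Q+1+n/B$ at the root. Hence $\operatorname{Var}X=O(w\,EX)$.

By (6), $X\le(1+o(1))2^dF(s^*)$ with high probability. Exchanging the two subtrees in any root link shows that each root counted by $X$ is counted at least $2^d$ times. By (F2), with high probability,

$$|U_T|\le k+o(k\rho)+2^{-d}X\le(1+o(1))F(s^*).$$

So $m_r=(1+o(1))s^*/Q$ suffices.

**Lower bound.** Suppose $2m_c+m_r\le(1-\varepsilon)m^*$. Fix a small $\eta>0$. Constants in $O(\eta)$ will depend only on $d$ and $T$. Let $S$ be $p$-random with $p=(1-\eta)k/n$. Then $|S|\le k$ with high probability, and $pw=(1-\eta)/\rho$.

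*Step 1: regularization.* By induction from (2), each of the following can only shrink $U_T$: adding a row, cutting a row into pieces, and deleting a coordinate from the problem.

Add $d$ rows so that every coordinate lies in exactly $d$ rows. Cut each row into as few pieces of size at most $w/\eta$ as possible. For large $n$ there are now at most

$$s=m_c+2d\eta k\rho=O(k\rho)$$

rows. Next *prune*: while some non-empty row has fewer than $\eta w$ coordinates, delete them. This removes at most $s\eta w=O(\eta)n$ coordinates.

Call a remaining coordinate *crowded* if it lies in two rows whose intersection has size at least $w/\sqrt\rho$. We will apply Lemma 3 to the graph joining coordinates that share a row. Here $D=dw/\eta$, so $pD\to0$ and $D=o(k\rho)$.

*Step 2: at least $\eta n$ crowded coordinates.* For each crowded $j$, fix two such rows $R,R'$ and use $j$ as the root. Remove from the template the root link of $R'$ and everything below it, leaving $v\le2Q-2$ non-root nodes. Require the two depth-one labels in the link of $R$ to lie in $R\cap R'$. The proof of (F1) still applies, since these two labels serve both rows.

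Choosing labels greedily gives $\Omega(w^v/\rho)$ injective labelings for each $j$. At most $v!$ of them have the same set $Z$ of non-root labels. The resulting pairs $(j,Z)$ have

$$\mu=\Omega\big(n(pw)^v/\rho\big)=\Omega(k\rho^2).$$

By Lemma 3, $|U_T|>m$ with high probability, and the solver fails.

*Step 3: fewer than $\eta n$ crowded coordinates.* Delete them and prune again. There remain $N\ge(1-O(\eta))n$ coordinates, and any two rows share fewer than $w/\sqrt\rho$ of them.

Generate a labeling by choosing the root label uniformly and each further label uniformly in $R_\nu$. The number of labelings equals $N\,E\prod_\nu|R_\nu|$, where $\nu$ ranges over the non-root nodes.

The uniform distribution on the $dN$ incident coordinate–row pairs is preserved by resampling the coordinate within its row. It is also preserved by moving to a uniformly chosen other row of the coordinate. So for a uniformly chosen node $\nu$ of any given depth, $R_\nu$ is the row $R$ with probability $|R|/(dN)$. By convexity of $z\ln z$,

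$$E\sum_\nu\ln|R_\nu|=2Q\sum_R\frac{|R|\ln|R|}{dN}\ge2Q\ln\frac{dN}s.$$

By Jensen's inequality there are at least $N(dN/s)^{2Q}=\Omega(nw^{2Q})$ labelings.

Call a labeling *clean* if the label of each non-root node $\nu$ is new and shares no row other than $R_\nu$ with an earlier label. At each node this forbids at most $2Q(1+dw/\sqrt\rho)=o(w)$ choices. Since rows have size at most $w/\eta$, only $o(nw^{2Q})$ labelings are not clean.

In a clean labeling, let $\nu_0$ be the first node whose label lies in a row $R$. Any later node $\nu$ with label in $R$ has $R_\nu=R$, so its parent also has its label in $R$. That parent must be $\nu_0$. Otherwise its parent link and one of its child links would both carry $R$. Thus the row of a link contains only the labels of that link.

It follows that the root label $j$ and the set $Z$ of other labels determine a clean labeling, up to the order of the two depth-one labels in each root link. At most $2^d$ clean labelings give the same pair $(j,Z)$, so

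$$\mu\ge(1-o(1))\,2^{-d}N(pdN/s)^{2Q}\ge(1-O(\eta))F(s)=\Omega(k\rho).$$

By Lemma 3 and (F1), $|U_T|\ge(1-O(\eta))F(s)$ with high probability. Since $m^*$ is the minimum of $2s+F(s)$,

$$F(s)\ge m^*-2s\ge m_r+\varepsilon m^*-O(\eta)m^*.$$

For small $\eta$ we obtain $|U_T|\ge m_r+\varepsilon m^*/2>m_r+dk$, and the solver fails. ∎

### Proof of Lemma 1

We split the support into independent batches and spend one batch on each round. The next lemma describes one batch.

**Lemma 4.** *Fix $h\in\{1,2\}$ and $\delta>0$. Let $c$ be sufficiently large in terms of $\delta$, and put $\Gamma=e^{(\kappa_h+\delta)c}$. Consider at most $cpN$ rows on a set $V$ of size $N$, and a $p$-random set $Z\subseteq V$, where $\Gamma\le\min(pN,1/p)$. With probability at least $1-1/c$, there are at least $N/\Gamma$ elements of $V\setminus Z$ all of whose rows contain at least $h$ elements of $Z$.*

*Proof.* The *load* of a row is $p$ times its current size. Apply the following deletions for as long as possible.

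1. Delete all elements of a non-empty row of load below $c^{-2}$.
2. Delete an element lying in more than $c^4$ rows of load at most $c^2$.

Each row triggers the first rule at most once, so this rule removes at most $N/c$ elements. A row has at most $c^2/p$ elements when its load is first at most $c^2$. Hence at most $c^3N$ incidences are ever available to the second rule, which also removes at most $N/c$ elements.

Restrict all rows to the remaining set $V'$, of size at least $(1-2/c)N$. Each non-empty row is now *medium*, with load in $[c^{-2},c^2]$, or *long*, with load above $c^2$.

Let $q_R$ be the probability that a medium row $R$ of load $\lambda$ contains at least $h$ elements of $Z$. By Le Cam's inequality, $|q_R-\pi_h(\lambda)|\le c^2/\Gamma$. Also $\pi_h(\lambda)\ge c^{-4}/4$. For large $c$ this gives $\lambda\ln(1/q_R)\le\kappa_h+\delta/4$, and so

$$\sum_{R\text{ medium}}|R|\ln(1/q_R)\le cN(\kappa_h+\delta/4).$$

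Let $X$ count the elements of $V'$ all of whose medium rows contain at least $h$ elements of $Z$. By the inequalities of Harris and Jensen,

$$\mu:=EX\ge|V'|\exp\Big(-\frac{cN(\kappa_h+\delta/4)}{|V'|}\Big)\ge e^{\delta c/2}\,\frac N\Gamma. \tag{7}$$

For $z\in Z$, let $\Delta_z$ be the decrease in $X$ when $z$ is removed from $Z$. Since $z$ lies in at most $c^4$ medium rows, $\Delta_z\le c^6/p$. An element contributes to $\Delta_z$ only if $z$ is one of exactly $h$ elements of $Z$ in one of its medium rows. Hence $\sum_{z\in Z}\Delta_z\le2c^4X$. By the Efron–Stein inequality,

$$\operatorname{Var}X\le E\sum_{z\in Z}\Delta_z^2\le2c^{10}\mu/p.$$

Using (7) and $pN\ge\Gamma$, we get $\Pr(X<\mu/2)\le8c^{10}e^{-\delta c/2}$.

It remains to discard the elements of $Z$, and the elements of long rows that contain fewer than two elements of $Z$. A long row of load $\lambda$ is of this kind with probability at most $e^{-\lambda/8}$. The expected number discarded is therefore at most

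$$pN+c^3e^{-c^2/8}N\le2N/\Gamma.$$

The number discarded exceeds $\mu/4$ with probability at most $8e^{-\delta c/2}$. Outside the two bad events, at least $\mu/4\ge N/\Gamma$ elements remain. ∎

We now prove Lemma 1. Choose $\delta\in(0,1/2]$, depending only on $\varepsilon$, with $(1-\delta)/(\kappa+2\delta)\ge(1-\varepsilon)/\kappa$ for both values of $\kappa$. Put

$$p_1=(1-\delta)k/n,\qquad c_1=u/(\kappa+2\delta),\qquad N_0=n,\qquad s=c_1p_1n.$$

For large $u$ we have $s\ge(1-\varepsilon)ku/\kappa\ge\max(m_c,k)$. Let $h_t=1$ for $t<T$ and $h_T=2$, so that $\kappa=\kappa_{h_1}$. For $1\le t\le T$ define

$$\Gamma_t=e^{(\kappa_{h_t}+\delta)c_t},\qquad N_t=\frac{N_{t-1}}{\Gamma_t},\qquad p_{t+1}=\frac{p_t}{c_t},\qquad c_{t+1}=c_t^2\,\Gamma_t.$$

These rules preserve the identity $c_tp_tN_{t-1}=s$.

Let $K=\kappa_2+1$. For large $u$ we have $Kc_2\le e^u$ and $Kc_{t+1}\le e^{Kc_t}$. Hence $c_{T+1}\le L$. For $t\le T$ it follows that

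$$\Gamma_t\le L\le1/p_t,\qquad p_tN_{t-1}=s/c_t\ge L/c_t\ge\Gamma_t. \tag{8}$$

Let $Z_1,\dots,Z_{T+1}\subseteq[n]$ be independent, with $Z_t$ being $p_t$-random, and let $S$ be their union. Then $E|S|\le p_1n(1+2/c_1)\le(1-\delta/2)k$. So $\Pr(|S|>k)\le4/(\delta^2k)=O(1/u)$.

Put $A_0=[n]$. Let $A_t$ consist of the elements of $A_{t-1}\setminus Z_t$ all of whose rows contain at least $h_t$ elements of $Z_t\cap A_{t-1}$. The set $Z_t$ is independent of $A_{t-1}$. If $|A_{t-1}|\ge N_{t-1}$, then $m_c\le c_tp_t|A_{t-1}|$, and by (8) Lemma 4 applies to the rows restricted to $A_{t-1}$. Thus $|A_T|\ge N_T$, except with probability at most $\sum_t1/c_t=O(1/u)$.

We claim that $S\cap A_t\subseteq U_t$. This is trivial for $t=0$. If $j\in S\cap A_t$, each row of $j$ contains $j$ and a different element of $Z_t\cap A_{t-1}$. By induction both lie in $S\cap U_{t-1}$, and (2) proves the claim. Since $h_T=2$, the claim for $T-1$ and (2) also give $A_T\subseteq U_T$.

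Using $Lp_1\le1$, we conclude that for large $u$,

$$|U_T|\ge N_T=\frac s{c_{T+1}p_{T+1}}\ge\frac s{Lp_2}\ge sc_1>\frac{2ku}\kappa.$$

Finally, $Z_{T+1}$ misses $A_T$ with probability at most $e^{-s/c_{T+1}}\le e^{-s/k}=O(1/u)$. Otherwise $S\cap U_T\ne\emptyset$. ∎

### Proof of Lemma 2

Let $u_1=u$ and $u_{t+1}=e^{u_t}$, so that $u_T=\ln L$. Put $k_0=k$ and $d_T=\lceil4\log_2L\rceil$. For $1\le t<T$ put

$$k_t=\frac k{u_tu_{t+1}}\ge\frac k{\ln^2L},\qquad d_t=\lceil\log_2(2u_tu_{t+1})\rceil.$$

The design has $T$ independent stages. Stage $t$ consists of $d_t$ independent random partitions into $B_t=\lceil k_{t-1}/\ln2\rceil+1$ rows, with one modification of stage $T$ described below. In one such partition, a coordinate shares its row with one of at most $k_{t-1}$ given other coordinates with probability at most $1/2$.

Stage one has $k(u+\ln u+O(1))/\ln^22$ rows. Stage $t\ge2$ has $O(k_{t-1}u_t)=O(k/u_{t-1})$ rows, and these numbers sum to $O(k)$. The degree is $\sum_td_t=O(\ln L)$.

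Let $S_0=S$. For $t<T$, let $S_t$ consist of the elements of $S_{t-1}$ that share a row with another element of $S_{t-1}$ in every partition of stage $t$. By (2), $S\cap U_t\subseteq S_t$. Moreover, $S_t$ is independent of the later stages.

Given $S_{t-1}$ of size at most $k_{t-1}$, we have $E|S_t|\le k2^{-d_t}\le k_t/2$. Moving one element in one partition changes $|S_t|$ by at most three, so $\operatorname{Var}|S_t|=O(kd_t)$ by the Efron–Stein inequality. Therefore

$$\Pr(|S_t|>k_t)=O(kd_t/k_t^2)=O(\ln^5L/k).$$

Since $T=O(\ln L)$ and $k\ge L$, we have $|S_{T-1}|\le k_{T-1}$ with high probability. Condition on such a set $S_{T-1}$.

If $n<k^2$, then $L=l$. Each coordinate lies in $U_T$ with probability at most $2^{-d_T}\le L^{-4}$. Thus $E|U_T|\le k/L^3$, and Markov's inequality gives the claim.

If $n\ge k^2$, then $L=k$. For stage $T$, first assign the coordinates uniformly and independently to $k^3$ groups, and let its partitions act on whole groups. With probability at least $1-1/k$, the elements of $S_{T-1}$ lie in distinct groups. With probability at least $1-k^3\cdot k^{-4}$, every group has a row containing no element of $S_{T-1}$ from another group. When both events hold, every coordinate has a row with at most one element of $S_{T-1}$. So $U_T=\emptyset$. ∎

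### Proof of Theorem 2

In case (a) we have $L=l$, so in both cases the stated threshold is $2ku/\kappa$. If $m\le(1-\varepsilon)2ku/\kappa$, Lemma 1 gives $|U_T|>m$ with high probability. This proves both lower bounds. The upper bound in (b) is Lemma 2 with $m_r=\lceil k/L\rceil$.

For the upper bound in (a), let $\lambda$ attain $\kappa_2$ and put $B=\lceil k/\lambda\rceil$. The probability $q$ that a Binomial$(k,1/B)$ variable is at least two tends to $\pi_2(\lambda)$. Take $\lceil\ln l/\ln(1/q)\rceil$ independent random partitions into $B$ rows, so that $m_c=(1+o(1))k\ln l/\kappa_2$.

Each $j\notin S$ lies in $U_1$ with probability at most $1/l$. Hence $E|U_1|\le2k$, and $m_r=\lceil k\sqrt{\ln l}\,\rceil=o(m_c)$ suffices. ∎

### Proof of Corollaries 1 and 2

We use the following consequence of density evolution for the heavy-tail degree distribution of [2]; see also [4, Secs. VI–VII]. For all $\varepsilon',\delta>0$ there are an integer $R$ and a distribution on a bounded set of degrees with this property. If each of $k$ items independently draws a degree and joins that many uniformly chosen rows out of $\lceil(1+\varepsilon')k\rceil$, then $R$ parallel rounds of peeling leave at most $\delta k$ items with high probability. By (2), having fewer items can only help.

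Use these rows with $\varepsilon'=\varepsilon/4$. Append an independent copy of the design of Lemma 2 for sparsity $k'=\lceil\delta k\rceil$. Its parameter $L'=\min(k',n/k')$ is within a constant factor of $L$. Give it the largest number $T'$ of rounds with $\ln^{(T')}L'\ge1$.

Then $\ln^{(T')}L'<e$. The appended part, including its dense rows, therefore costs at most $C_0k'$ real samples for an absolute constant $C_0$. Choose $\delta<\min(1,\varepsilon/(4C_0))$. The total is at most $(2+\varepsilon)k$ for large $k$. Applying Lemma 2 to the items left by the first part gives recovery in $R+T'\le\ln^*L+O_\varepsilon(1)$ rounds.

Conversely, suppose $m\le Ck$ and $T\le\ln^*L-a$. Taking the constant $a$ large makes $u=\ln^{(T)}L$ exceed any prescribed constant. Choose $a$ so that Lemma 1 applies with $\varepsilon=1/2$, its error probability is below $1/2$, and $u\ge2C\kappa_2$. Then $|U_T|>m$ with probability above $1/2$. This proves Corollary 1.

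For Corollary 2, the lower bounds follow from the conclusion $S\cap U_T\ne\emptyset$ of Lemma 1. The upper bounds follow because Lemma 2 leaves no unknown coordinate when $n\ge k^2$, so its dense rows can be omitted. ∎
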